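# Regulation of a Multi-Dimensional Reaction-Diffusion Equation with Delayed Boundary Control and Asymptotically Optimal Tracking Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the setpoint regulation of a linear, possibly unstable, reaction-diffusion equation on a smooth bounded connected domain of any dimension. The Dirichlet control acts on an open part of the boundary, with a known constant delay $D>0$. The outputs are finitely many independent moments of the Neumann trace, with smooth weights supported away from the control. The weights have disjoint supports or are suitably recombined. The proposed regulator consists of a predictor and a finite-dimensional filter, and it measures finitely many functionals of the state. It provides Input-to-State Stability (ISS) estimates with fading memory, at any prescribed rate, for both the state and the tracking error. No time derivative of the distributed disturbance is required. As the gain $M$ allowed for the state and the control tends to infinity, the tracking gains are asymptotically the smallest that any causal controller can achieve. In particular, the best gain from the slope of the reference to the tracking error is $D+(1+o(1))\rho^2/(\pi\log M)$, where $\rho$ is the geodesic distance from the control region to the output. With an infinite-dimensional observer, finitely many boundary measurements suffice for stability, regulation and the optimal reference gains.

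**Index Terms.** Reaction-diffusion equation, setpoint regulation, Neumann trace, delay boundary control, input-to-state stability, performance limitations.

## I. Introduction

### A. State of the art

A parabolic equation can be stabilized by shifting the poles of its finitely many unstable modes [2], [3]. Together with the Artstein transformation [4], this method handles input delays of any length [5]. Lhachemi, Prieur and Trélat [1] added an integral component in order to regulate the left Neumann trace of a one-dimensional reaction-diffusion equation from the right end. They proved ISS estimates with fading memory for the state [1, Theorem 1] and for the tracking error [1, Theorem 2]. The rate and the gains are those produced by a Lyapunov function. The tracking estimate involves the time derivative of the disturbance and the $H^2$ norm of the initial state. Its proof uses the summability of the inverse eigenvalues, and the multi-dimensional case is left open in [1].

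In one dimension, this design was extended to output feedback [6] and to state delays [7]. Signals generated by an exosystem were treated under input delay in [8], [9], and by finite-dimensional error feedback under measurement delay in [10]. In higher dimension, stabilizing controllers are given in [13], [14]. Regulators for exosystem signals are available for abstract parabolic systems under a condition on transmission zeros [11], and for a boundary controlled heat equation [12]. To our knowledge, these works do not determine the best possible tracking gains for general time-varying signals, even in one dimension.

Open-loop tracking for the one-dimensional heat equation is studied in [15]–[17]. In particular, [17] bounds the cost of approximate flux tracking from above by tracking a mollified reference. It also relates the problem to the wave equation through Kannai's transmutation. We use both ideas. For finite-dimensional plants and quadratic criteria, Chen, Hara and Chen [18] showed that the best tracking under an effort constraint is governed by a Bode-type integral of the plant gain. The function $\Phi$ in (20) plays the same role here.

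### B. Investigated control problem

Let $\Omega\subset\mathbb R^N$, $N\geq1$, be a bounded connected open set with $C^\infty$ boundary. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, let $c\in L^\infty(\Omega)$ be real, and let $D>0$. Denote by $U$ the closure of $C_c^\infty(\Gamma)$ in $H^{3/2}(\partial\Omega)$. The plant is
$$
y_t=\Delta y+cy+d\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=u_D(t):=u(t-D),\qquad y(0)=y_0\in H_0^1(\Omega), \tag{1}
$$
with $u(t)\in U$ and $u=0$ for $t<0$. The outputs are
$$
z_i(t)=\int_{\partial\Omega}\psi_i\,\partial_\nu y(t),\qquad 1\leq i\leq p. \tag{2}
$$
The weights $\psi_i\in C^\infty(\partial\Omega)$ are real, linearly independent, and have supports disjoint from $\overline\Gamma$. The reference $r:\mathbb R_+\to\mathbb R^p$ and the unmeasured disturbance $d:\mathbb R_+\to L^2(\Omega)$ are measurable and locally bounded.

Let $\operatorname{dist}$ be the geodesic distance in $\overline\Omega$. Set $\rho(\psi)=\operatorname{dist}(\Gamma,\operatorname{supp}\psi)$ and $\rho_i=\rho(\psi_i)>0$. We assume that
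$$
\rho\Big(\sum_i\theta_i\psi_i\Big)=\min\{\rho_i:\theta_i\neq0\}\qquad\text{for all }\theta\in\mathbb R^p\setminus\{0\}. \tag{3}
$$
This holds when the supports are pairwise disjoint. It can always be obtained by an invertible linear change of outputs: take a basis of $\Psi=\operatorname{span}\{\psi_i\}$ adapted to the nested subspaces $\{\psi\in\Psi:\rho(\psi)\geq a\}$, with $\rho(0)=\infty$.

The setting of [1] is $\Omega=(0,L)$, $\Gamma=\{L\}$, $U=\mathbb R$, $p=1$, $z_1=y_x(t,0)$ and $\rho_1=L$. Using a different regulator, we improve the two theorems of [1] in three ways.

1. The dimension, the domain, the control region, the number of outputs and the decay rate are arbitrary. No condition on transmission zeros is assumed.
2. The tracking estimate holds for $H^1$ initial states and for disturbances that are only locally bounded in time.
3. The gains from $r$, $d$, $\dot r$ and $\dot d$ to each tracking error are explicit. One regulator makes all of them asymptotically optimal among causal controllers, including nonlinear and time-varying ones.

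The main difficulty for $N\geq2$ is that the transfer function is not explicit. Its restriction to given actuators may have zeros in the right half-plane. We remove the low zeros at a small cost by using other actuators, and we show that the high zeros cause a negligible delay.

Section II describes the regulator, and Section III its equilibria. Section IV contains the stability and tracking estimates. Their optimality is proved in Section V, and Section VI concludes. Two technical lemmas are placed in the Appendix.

## II. Control design strategy

We fix a decay rate $\kappa>0$ and set $\beta=\kappa+2$. The inner product of $L^2(\Omega)$ is $\langle\cdot,\cdot\rangle$, the canonical basis of $\mathbb R^p$ is $(\mathbf e_i)$, and $\hat f$ is the Laplace transform of $f$. Spaces are complexified when needed. Constants $C$ may change from line to line.

Signals and kernels on $\mathbb R_+$ are extended by zero in convolutions and suprema. We write
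$$
[f]_t=\sup_{0\leq\sigma\leq t}e^{-\kappa(t-\sigma)}\|f(\sigma)\|,\qquad [f]_{t,T}=\sup_{t-T\leq\sigma\leq t}\|f(\sigma)\|,\qquad \|f\|_\kappa=\int_0^\infty e^{\kappa t}\|f(t)\|\,dt.
$$
The last norm extends to kernels containing Dirac masses $\delta_T$. It satisfies $\|f*g\|_\kappa\leq\|f\|_\kappa\|g\|_\kappa$ and $[f*g]_t\leq\|f\|_\kappa[g]_t$.

### A. Augmented system

As in [1], the control is the state of a first-order system. We take $\dot u=-\beta u+v$, with $u(0)=0$ and $v=0$ for $t<0$. Put $\mathcal H=L^2(\Omega)\times U$ and
$$
\mathcal H_j=\{(y,u)\in H^j(\Omega)\times U:\ y|_{\partial\Omega}=u\},\qquad j=1,2.
$$
Then $X=(y,u_D)$ satisfies
$$
\dot X=AX+Bv_D+\iota d,\qquad z=\mathcal CX. \tag{4}
$$
Here $A(y,u)=(\Delta y+cy,-\beta u)$ has domain $\mathcal H_2$, $Bv=(0,v)$, $\iota d=(d,0)$, and $\mathcal C$ is given by (2).

Let $\mathcal A=\Delta+c$ with domain $H^2\cap H_0^1$, and let $\Lambda:H^{3/2}(\partial\Omega)\to H^2(\Omega)$ be the harmonic extension. In the coordinates $(y-\Lambda u,u)$, the operator $A$ is a bounded perturbation of $\operatorname{diag}(\mathcal A,-\beta)$. It therefore generates an analytic semigroup. The trace inequality $|\mathcal CX|^2\leq C\|X\|_{\mathcal H_1}\|X\|_{\mathcal H_2}$ gives, on bounded time intervals,
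$$
\|e^{tA}\|_{\mathcal H\to\mathcal H_1}\leq Ct^{-1/2},\qquad \|\mathcal Ce^{tA}\|_{\mathcal H\to\mathbb R^p}\leq Ct^{-3/4},\qquad \|\mathcal Ce^{tA}\|_{\mathcal H_1\to\mathbb R^p}\leq Ct^{-1/4}. \tag{5}
$$
For locally bounded $v$ and $d$, the solution of (4) is continuous in $\mathcal H_1$ and belongs to $L^2_{loc}(\mathcal H_2)\cap H^1_{loc}(\mathcal H)$. Moreover, $y$ is continuous in $H^{7/4}$ for $t>0$. Thus $z(t)$ is defined for every $t>0$.

Define $h_i(t)\in L^2(\Omega)$ by $\langle h_i(t),f\rangle=\mathcal C_ie^{tA}\iota f$, and set $H_i(t)=\int_0^th_i$. For $w\in H^2\cap H_0^1$, Green's formula gives $\int_{\partial\Omega}\psi_i\partial_\nu w=\langle\Delta w,\Lambda\psi_i\rangle$. Hence
$$
H_i(t)=-\Lambda\psi_i+e^{t\mathcal A}\Lambda\psi_i-\int_0^te^{\sigma\mathcal A}(c\Lambda\psi_i)\,d\sigma. \tag{6}
$$
For $t>0$, this function has boundary trace $-\psi_i$. In particular, it is a nonzero element of
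$$
\mathcal D=\{\phi\in H^2(\Omega):\ \phi|_{\partial\Omega}\in\Psi\}.
$$

### B. Finite-dimensional truncated model

Let $(e_j)$ be an orthonormal basis of eigenfunctions of $\mathcal A$, with eigenvalues $\lambda_j$. For the finitely many $j$ with $\lambda_j>-\beta$, set
$$
x_j=\langle y,e_j\rangle-\frac1{\lambda_j+\beta}\int_\Gamma u_D\,\partial_\nu e_j.
$$
Green's formula yields
$$
\dot x_j=\lambda_jx_j-\frac1{\lambda_j+\beta}\int_\Gamma v_D\,\partial_\nu e_j+\langle d,e_j\rangle.
$$
By Lemma 6 of the Appendix, no eigenfunction has a vanishing Neumann trace on $\Gamma$. The Hautus test shows that this model is controllable.

We choose a gain $K:\mathcal H\to U$, depending only on $(x_j)$, that places its poles to the left of $-\beta$. The remaining modes and $u$ are then stable systems driven by $(x_j)$, so $A_K=A+BK$ has growth bound at most $-\beta$. Consequently, (5) holds for $e^{tA_K}$ for all $t>0$, with an additional factor $e^{-(\kappa+1)t}$.

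We use the Artstein transformation in the form
$$
Z(t)=e^{DA}X(t)+\int_{t-D}^te^{(t-\sigma)A}Bv(\sigma)\,d\sigma.
$$
The variation of constants formula gives
$$
\dot Z=AZ+Bv+e^{DA}\iota d,\qquad X(t)=Z(t-D)+\int_0^De^{\sigma A}\iota d(t-\sigma)\,d\sigma\quad(t\geq D). \tag{7}
$$
The second component of $Z(t)$ is $u(t)$. Only the truncated model is needed to compute $KZ$.

### C. Structure of the regulator

The design parameters are finitely many $\alpha_l>\kappa$, $b_l\in U$, $\theta_l\in\mathbb R^p$ and $\phi_l\in\mathcal D$. For $t\geq0$, the regulator is
$$
\begin{aligned}
v&=KZ+\sum_lb_l\eta_l,\qquad \eta_l=\xi_l+\langle y,\phi_l\rangle,\\
\dot\xi_l&=-\alpha_l\eta_l+\theta_l\cdot r-\int_{\partial\Omega}\phi_l\,\partial_\nu y+\int_\Gamma u_D\,\partial_\nu\phi_l-\langle y,\Delta\phi_l+c\phi_l\rangle.
\end{aligned} \tag{8}
$$
Since $\phi_l\in\mathcal D$, the first boundary integral is a linear combination of the $z_i$. Thus (8) measures only $r$, $z$ and finitely many $L^2$ moments of $y$. It uses finitely many actuator shapes.

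The passage from $\xi$ to $\eta$ is the classical change of variables of disturbance observers. By Green's formula,
$$
\dot\eta_l=-\alpha_l\eta_l+\theta_l\cdot r+\langle d,\phi_l\rangle,\qquad \dot Z=A_KZ+B\sum_lb_l\eta_l+e^{DA}\iota d. \tag{9}
$$
The closed loop is therefore a cascade, and it is well posed: one solves successively for $\eta$, $Z$, $v$ and $X$.

We identify an element of $\mathbb R^p\times L^2(\Omega)$ with the linear form it defines. The filter is described by its kernel
$$
q(t)=\sum_le^{-\alpha_lt}\,b_l\otimes(\theta_l,\phi_l):\ \mathbb R^p\times L^2(\Omega)\to U. \tag{10}
$$

## III. Equilibrium condition and related dynamics

### A. Equilibrium of the closed-loop system

Let $(r_e,d_e)\in\mathbb R^p\times L^2(\Omega)$ be constant nominal values. System (9) has a unique equilibrium $(\eta_e,Z_e)$, which determines $v_e$. Set
$$
X_e=(y_e,u_e)=Z_e+\int_0^De^{\sigma A}\iota d_e\,d\sigma\in\mathcal H_2,\qquad \xi_{l,e}=\eta_{l,e}-\langle y_e,\phi_l\rangle.
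$$
Then $AX_e+Bv_e+\iota d_e=0$, so $v_e=\beta u_e$, and the Artstein transform of $(X_e,v_e)$ is $Z_e$. This is the unique equilibrium of the closed loop. We write $z_e=\mathcal CX_e$.

### B. Dynamics of deviations

Deviations from the equilibrium carry a tilde, as in $\tilde y=y-y_e$ and $\tilde d=d-d_e$. The initial deviation is measured by
$$
I_0=\|\tilde y(0)\|_{H^1}+\|\tilde u_D(0)\|_U+|\tilde\xi(0)|.
$$
Each deviation is the sum of a free response and of a response forced by $(\tilde r,\tilde d)$ from zero data.

In the free response, $\tilde v=-\beta u_e$ on $[-D,0)$. Thus
$$
\tilde X(t)=e^{tA}\tilde X(0)-\beta\int_0^te^{\sigma A}Bu_e\,d\sigma\quad(t\leq D),\qquad \tilde X(t)=\tilde Z(t-D)\quad(t\geq D),
$$
and $\|\tilde Z(0)\|_{\mathcal H_2}\leq CI_0$. By (5) and (9), the free response satisfies
$$
\|\tilde X\|_{\mathcal H_1}+\|\tilde Z\|_{\mathcal H_1}+|\tilde\eta|\leq C_qe^{-\kappa t}I_0,\qquad |\tilde z|\leq C_q(1+t^{-1/4})e^{-\kappa t}I_0, \tag{11}
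$$
where $C_q$ depends on the parameters of the filter.

By (7) and (9), the forced response satisfies
$$
\|\tilde y(t)\|_{H^1}+\|\tilde u(t)\|_U\leq C(1+\|q\|_\kappa)\big([\tilde r]_t+[\tilde d]_t\big), \tag{12}
$$
with $C$ independent of $q$.

To describe the forced output, set $g(t)=\mathcal Ce^{tA_K}B$. Let $\bar h_i(t)=h_i(t)$ for $t\leq D$, and let $\bar h_i(t)$ represent the form $\mathcal C_ie^{(t-D)A_K}e^{DA}\iota$ for $t>D$. Both $\|g\|_\kappa$ and $\|\bar h_i\|_\kappa$ are finite, and $\bar h_i$ is bounded on $[D,\infty)$. The forced response satisfies
$$
\tilde z_i-\tilde r_i=\mathcal E_i*(\tilde r,\tilde d),\qquad \mathcal E_i=\delta_D*(g*q)_i+(-\delta_0\mathbf e_i,\ \bar h_i). \tag{13}
$$
Likewise, $z_{e,i}-r_{e,i}=(\int\mathcal E_i)(r_e,d_e)$. Setpoint regulation thus amounts to $\int\mathcal E_i=0$ for every $i$.

## IV. Stability and reference tracking analysis

### A. Main result

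The disturbance gains are expressed through two open-loop quantities:
$$
\gamma_i=\int_0^D\|h_i(t)\|\,dt+\|H_i(D)\|,\qquad \Theta_i(T)=\int_0^T\|H_i(t)\|\,dt.
$$

**Theorem 1.** *Consider the setting of Section I-B, and let $\kappa>0$ and $\epsilon\in(0,1)$. For every sufficiently large $M$, there exist a regulator (8) and a constant $C_M$ with the following properties. Set*
$$
T_i=D+(1+\epsilon)\frac{\rho_i^2}{\pi\log M},\qquad \mathcal I(t)=C_M(1+t^{-1/4})e^{-\kappa t}I_0.
$$
*For every $(r_e,d_e)$, one has $z_e=r_e$. For all initial data, all signals $r,d$, all $t>0$ and all $i$,*
$$
\|\tilde y(t)\|_{H^1}+\|\tilde u(t)\|_U\leq C_Me^{-\kappa t}I_0+M\big([\tilde r]_t+[\tilde d]_t\big), \tag{14}
$$
$$
|z_i(t)-r_i(t)|\leq\mathcal I(t)+2[\tilde r_i]_{t,T_i}+\gamma_i[\tilde d]_{t,T_i}+\epsilon\big([\tilde r]_t+[\tilde d]_t\big). \tag{15}
$$
*The deviation $\tilde\xi$ obeys (14) with $C_M$ in place of $M$. If $r,d$ are locally Lipschitz and $(r_e,d_e)=(r(0),d(0))$, then also*
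$$
|z_i(t)-r_i(t)|\leq\mathcal I(t)+T_i[\dot r_i]_{t,T_i}+\Theta_i(T_i)[\dot d]_{t,T_i}+\frac{\epsilon}{\log M}\big([\dot r]_t+[\dot d]_t\big). \tag{16}
$$

Since $[f]_t\to0$ whenever $f$ is locally bounded and $f(t)\to0$, we obtain setpoint regulation without any condition on $\dot d$.

**Corollary 1.** *If $r(t)\to r_e$ and $d(t)\to d_e$ in $L^2(\Omega)$, then $y(t)\to y_e$ in $H^1(\Omega)$ and $z(t)\to r_e$.*

**Remark 1.** If $y_0\in H^2\cap H_0^1$, then $\tilde X(0)\in\mathcal H_2$. The term $t^{-1/4}$ can then be dropped from (11) and from $\mathcal I$, provided that $I_0$ uses the $H^2$ norm. Since $[f]_{t,T}\leq e^{\kappa T}[f]_t$, estimates (14) and (15) imply estimates of the form stated in [1, Theorems 1 and 2].

### B. Preliminary lemmas for the proof of Theorem 1

We use three known results. In the first two, $w\in C^2(\mathbb R;H^2(\Omega))$ solves $w_{tt}=\Delta w+cw$.

- **Finite speed of propagation.** Suppose that $w=0$ for $t\leq0$ and that its boundary values are supported in a fixed closed set $S\subset\partial\Omega$. Then $w(t,x)=0$ for $t<\operatorname{dist}(x,S)$.
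- **Tataru's unique continuation theorem** ([19]; see [20, Sections 3.4–3.5]). If $w=\partial_\nu w=0$ on $(-\infty,T)\times\Gamma$, then $w(t,x)=0$ for $t<T-\operatorname{dist}(x,\Gamma)$.
- **Matrix corona theorem** ([21, Theorem 0.1], after a conformal map). Let $F$ be holomorphic on a half-plane, with values in the operators from a separable Hilbert space to $\mathbb C^p$. If $\sigma^2I\leq FF^*\leq I$ with $0<\sigma\leq1/2$, then $F$ has a holomorphic right inverse bounded by $C_p\sigma^{-p-2}$.

For $s$ outside the spectrum of $\mathcal A$, the solution of $(\Delta+c-s)P=0$ with boundary value $\psi$ is
$$
P_s\psi=\Lambda\psi+(s-\mathcal A)^{-1}(c-s)\Lambda\psi.
$$
The transfer function $G(s):U\to\mathbb C^p$ from $u_D$ to $z$ has rows
$$
G_i(s)u=\int_{\partial\Omega}\psi_i\,\partial_\nu P_su=\int_\Gamma u\,\partial_\nu P_s\psi_i.
$$
Set $k_0=1+\|c\|_\infty^{1/2}$. If $\operatorname{Re}k\geq k_0$, then $|k^2-\lambda_j|=|k-\sqrt{\lambda_j}|\,|k+\sqrt{\lambda_j}|\geq1$. Hence $\|P_{k^2}\psi\|_{H^2}\leq C|k|^4\|\psi\|_{H^{3/2}}$.

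Let $\mathcal P$ be the algebra of functions that are holomorphic near $\{\operatorname{Re}k\geq k_0\}$ and have polynomial growth on this half-plane. We define the *lag* of $f\in\mathcal P$ by
$$
\ell(f)=\sup\{a\geq0:\ e^{ak}f\in\mathcal P\}.
$$
If $|f|\leq C_0|k|^m$, the Phragmén–Lindelöf principle gives $|f|\leq C_0|k|^me^{-\ell(f)(\operatorname{Re}k-k_0)}$. In particular, $\ell(f)<\infty$ unless $f=0$.

For large $m$, the function $k^{-m}f$ is the Laplace transform of a continuous function supported in $\mathbb R_+$. Shifting the inversion contour shows that $\ell(f)$ is the infimum of that support.

**Lemma 1.** *For $\operatorname{Re}k\geq k_0$,*
$$
\|G_i(k^2)\|\leq C|k|^4e^{-\rho_i\operatorname{Re}k}. \tag{17}
$$
*For every $a>0$, there exist real $u_1,\dots,u_p\in U$ such that $\det\big(G_i(k^2)u_j\big)_{i,j\leq p}$ has lag at most $a+\sum_i\rho_i$.*

**Proof.** Let $\theta_1,\dots,\theta_p\in\mathcal P$ be real on the real axis. For large $m$, the function $k^{-m}\sum_i\theta_i(k)P_{k^2}\psi_i$ is the Laplace transform of some $w\in C^2(\mathbb R;H^2)$. This $w$ solves the wave equation and vanishes for $t\leq0$. Its boundary value is $\sum_i\check\theta_i(t)\psi_i$, where $\check\theta_i$ is the real function with transform $k^{-m}\theta_i$. For $u\in U$, the transform of $\int_\Gamma u\,\partial_\nu w$ is $k^{-m}\sum_i\theta_iG_i(k^2)u$.

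Take first $\theta=\mathbf e_i$. By finite speed of propagation, $\partial_\nu w=0$ on $\Gamma$ for $t<\rho_i$. Hence $\ell(G_i(k^2)u)\geq\rho_i$ for every $u$, which gives (17).

We choose the $u_j$ by induction. Let $V_j$ be the leading minor of order $j$, with $V_0=1$. Given $u_1,\dots,u_{j-1}$, expansion along the last column gives
$$
V_j=\sum_{i\leq j}\theta_i\,G_i(k^2)u_j,\qquad \theta_j=V_{j-1},
$$
where the cofactors $\theta_i$ do not depend on $u_j$. We set $\theta_i=0$ for $i>j$.

Suppose that $\ell(V_j)\geq T$ for every real $u_j\in U$. The associated $w$ then has zero Cauchy data on $(-\infty,T)\times\Gamma$. By Tataru's theorem, $\rho(\sum_i\check\theta_i(t)\psi_i)\geq T-t$ for every $t$. By (3), $\check\theta_j(t)=0$ for $t<T-\rho_j$. Therefore $T\leq\ell(V_{j-1})+\rho_j$.

It follows that some $u_j$ satisfies $\ell(V_j)\leq\ell(V_{j-1})+\rho_j+a/p$. $\square$

Let $\mathbb H=\{\operatorname{Re}s>-\kappa-1\}$. The function $\hat g(s)=\mathcal C(s-A_K)^{-1}B$ is holomorphic near $\overline{\mathbb H}$. Since $(s-A)^{-1}Bv=(s+\beta)^{-1}(P_sv,v)$, the resolvent identity gives
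$$
\hat gJ=G,\qquad J(s)=(s+\beta)\big(I-K(s-A)^{-1}B\big). \tag{18}
$$
The function $J$ is meromorphic near $\overline{\mathbb H}$. For large $s\in\overline{\mathbb H}$, analyticity of the semigroup gives $\|J(s)\|\leq C|s|$ and $\|J(s)^{-1}\|\leq C$.

The next lemma shows, quantitatively, that the full input space leaves no transmission zero.

**Lemma 2.** *For $s\in\overline{\mathbb H}$ and $\theta\in\mathbb C^p$, one has $|\theta|\leq Ce^{C\sqrt{|s|}}\,\|\theta^\top\hat g(s)\|$.*

**Proof.** Put $\psi=\sum_i\theta_i\psi_i$. Suppose first that $|s|$ is large, and let $P=P_s\psi$. Choose $\chi\in C_c^\infty(\Gamma)$ equal to $1$ on the set $\Gamma_1$ of Lemma 6. Multiplication by $\chi$ maps $H^{3/2}(\partial\Omega)$ into $U$, so $\|\chi\partial_\nu P\|_{H^{-3/2}}\leq C\|\theta^\top G(s)\|$. Also, $\|\chi\partial_\nu P\|_{H^{1/2}}\leq C|s|^2|\theta|$. Lemma 6 and interpolation give
$$
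|\theta|\leq Ce^{C\sqrt{|s|}}\,\|\theta^\top G(s)\|^{1/4}\,(|s|^2|\theta|)^{3/4}.
$$
Together with (18), this proves the claim for large $|s|$.

By compactness, it remains to show that $\theta^\top\hat g(s)=0$ implies $\theta=0$. In that case, the bounded form $\theta^\top\mathcal C(s-A_K)^{-1}$ vanishes on $\{0\}\times U$. Hence there is $P\in L^2(\Omega)$ with
$$
\int_{\partial\Omega}\psi\,\partial_\nu y=\int_\Omega P\,(s-\Delta-c)y\qquad\text{for all }(y,u)\in\mathcal H_2.
$$
For $u=0$, this reads $\int(P+\Lambda\psi)\Delta y=\int(s-c)Py$. The Dirichlet Laplacian is self-adjoint, so $P+\Lambda\psi\in H^2\cap H_0^1$ and $(\Delta+c-s)P=0$. For general $u$, Green's formula then gives $\int_\Gamma u\,\partial_\nu P=0$. Lemma 6 yields $\psi=0$, and thus $\theta=0$. $\square$

We now invert $\hat g$ up to a scalar factor that has only high zeros.

**Lemma 3.** *Let $0<a<\min_i\rho_i$. There exist $C_a>0$ and a conjugation-invariant sequence $(k_j)$, possibly finite or empty, with $\sum_j|k_j|^{-1}<\infty$, such that the following holds. For every large $\mu$, there is a holomorphic $Q_\mu:\mathbb H\to\mathcal L(\mathbb C^p,U)$ with*
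$$
\hat gQ_\mu=\Pi_\mu I,\qquad \Pi_\mu(s)=\prod_{|k_j|>\mu}\Big(1-\frac s{k_j^2}\Big),\qquad \|Q_\mu(s)\mathbf e_i\|\leq e^{C_a\mu+(\rho_i+2a)\operatorname{Re}\sqrt s}.
$$

**Proof.** The constants in this proof do not depend on $\mu$. Let $\mathbf u=(u_1,\dots,u_p):\mathbb C^p\to U$ be given by Lemma 1. Apply Lemma 7 of the Appendix to $\det(G(k^2)\mathbf u)$. This defines $(k_j)$ and $\Pi(s)=\prod_j(1-s/k_j^2)$.

By (18), $R=J\mathbf u(G\mathbf u)^{-1}$ is a meromorphic right inverse of $\hat g$. By (17), the minors of $G(k^2)\mathbf u$ of order $p-1$ that omit row $i$ are bounded by $C|k|^{4p}\exp(-\sum_{l\neq i}\rho_l\operatorname{Re}k)$. Cramer's rule and Lemma 7 therefore give
$$
\|\Pi(s)R(s)\mathbf e_i\|\leq\exp\big((\rho_i+a)\operatorname{Re}\sqrt s+o(\sqrt{|s|})\big)\qquad\text{as }s\to\infty\text{ in }\overline{\mathbb H}.
$$
In particular, $\Pi R$ has finitely many poles in $\overline{\mathbb H}$. Let $\pi_0$ be a monic polynomial that cancels them. Then, on $\mathbb H$,
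$$
\|\pi_0\Pi R\,\mathbf e_i\|\leq Ce^{(\rho_i+2a)\operatorname{Re}\sqrt s}. \tag{19}
$$

Define
$$
S_\mu(s)=\prod_{s'}\frac{s-s'}{s+2\mu^2},
$$
where $s'$ runs, with multiplicity, over the zeros of $\pi_0$ and the $k_j^2$ with $|k_j|\leq\mu$. For large $\mu$, there are at most $C\mu$ factors, each $|s'|\leq\mu^2$, and $|s+2\mu^2|\geq\max(|s|,\mu^2)$ on $\mathbb H$. Each factor thus has modulus at most $2$ on $\mathbb H$, and at least $1/4$ when $|s|\geq2\mu^2$. Moreover, $S_\mu\Pi_\mu/(\pi_0\Pi)$ is holomorphic on $\mathbb H$ with modulus at most $1$.

Set
$$
E(s)=\operatorname{diag}\big(e^{(\rho_i-a)\sqrt{s+\beta}}\big),\qquad F=(E\hat g,\ S_\mu I):U\times\mathbb C^p\to\mathbb C^p.
$$
By (17) and (18), $E\hat g$ is bounded on $\mathbb H$. Hence $\|F\|\leq e^{C\mu}$. We also have $FF^*\geq e^{-C\mu}I$. Indeed, for $|s|\leq2\mu^2$ this follows from Lemma 2 and $|E_{ii}|\geq1$, and otherwise from the lower bound on $S_\mu$.

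The corona theorem provides holomorphic $Y_1,Y_2$, bounded by $e^{C\mu}$, with $E\hat gY_1+S_\mu Y_2=I$. Define
$$
Q_\mu=\Pi_\mu\big(Y_1+S_\mu RE^{-1}Y_2\big)E.
$$
Then $E\hat gQ_\mu=\Pi_\mu E$, which is the required identity.

By (19), $\Pi_\mu S_\mu RE^{-1}$ is holomorphic and bounded by $Ce^{3a\operatorname{Re}\sqrt s}$. The same bound holds for $\Pi_\mu$, because $\sum_j\log(1+|s|/|k_j|^2)=o(\sqrt{|s|})$. Multiplying by $|E_{ii}|$ gives the estimate on $Q_\mu\mathbf e_i$. $\square$

To compensate for the growth of $Q_\mu$, we use
$$
\Phi(s)=\frac2\pi\int_2^\infty\frac{s\,(\sqrt{x/2}-1)}{s^2+x^2}\,dx,\qquad \Phi'(s)=\frac1\pi\int_2^\infty\frac{\sqrt{x/2}}{s^2+x^2}\,dx\qquad(\operatorname{Re}s>0). \tag{20}
$$
The second formula follows from the first by an integration by parts.

The function $\operatorname{Re}\Phi$ is the Poisson integral of $(\sqrt{|\omega|/2}-1)_+$, while $\operatorname{Re}\sqrt s$ is that of $\sqrt{|\omega|/2}$. From this and (20), for $a>0$,
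$$
\operatorname{Re}\Phi(s)\geq\operatorname{Re}\sqrt s-1,\qquad 0<\Phi'(a)<\frac1\pi,\qquad \Phi''(a)<0,\qquad \lim_{a\to0}\frac{\Phi(a)}a=\frac1\pi. \tag{21}
$$
By (20), $-\operatorname{Im}\Phi'(a+\mathrm i\omega)>0$ for $\omega>0$. So $\operatorname{Re}\Phi(a+\mathrm i\omega)$ increases strictly with $|\omega|$. Combined with (21), this gives $c_a>0$ such that
$$
\operatorname{Re}\Phi(a+\mathrm i\omega)-\Phi(a)\geq c_a\,\mathfrak m(\omega),\qquad \mathfrak m(\omega)=\min(\omega^2,\sqrt{|\omega|}). \tag{22}
$$
Finally, $|s^2+x^2|\geq x\,\big|\operatorname{Re}s+\mathrm i(x-|\operatorname{Im}s|)\big|$. By Hölder's inequality with exponents $3$ and $3/2$, $\Phi'$ is bounded on each half-plane $\operatorname{Re}s\geq a>0$. By Cauchy's estimates, so is $\Phi''$.

**Lemma 4.** *Let $\epsilon\in(0,1)$ and $1\leq i\leq p$. For large $M$, there exist real kernels $q_i:\mathbb R_+\to U$ and $f_i:\mathbb R_+\to\mathbb R$, and a number $\tau_i$, such that*
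$$
g*q_i=f_i\mathbf e_i,\qquad \int f_i=1,\qquad 0<\tau_i\leq\Big(1+\frac\epsilon2\Big)\frac{\rho_i^2}{\pi\log M}.
$$
*As $M\to\infty$, they satisfy*
$$
\|q_i\|_\kappa=o(M),\qquad \|f_i\|_\kappa\to1,\qquad \|(t-\tau_i)f_i\|_\kappa=O\big((\log M)^{-3/2}\big). \tag{23}
$$

**Proof.** Fix $a\in(0,\min_l\rho_l)$ so small that $\varrho=\rho_i+3a$ satisfies $(1+3a)\varrho^2\leq(1+\epsilon/2)\rho_i^2$. With the notation of Lemma 3, set
$$
n=\frac{\log M}{1+3a},\qquad \mu=\frac{an}{C_a},\qquad \Phi_n(s)=n\big[\Phi(a+\varrho^2s/n^2)-\Phi(a)\big],
$$
$$
\hat q_i=e^{-\Phi_n}Q_\mu\mathbf e_i,\qquad \hat f_i=e^{-\Phi_n}\Pi_\mu.
$$

*Size of $q_i$.* By (21), $\operatorname{Re}\Phi_n(s)\geq\varrho\operatorname{Re}\sqrt s-(1+a)n$. Hence
$$
\|\hat q_i(s)\|\leq e^{(1+2a)n-a\operatorname{Re}\sqrt s}\qquad\text{on }\mathbb H.
$$
Thus $\hat q_i$ is the transform of a kernel supported in $\mathbb R_+$. Inversion on $\operatorname{Re}s=-\kappa-1/2$ gives $\|q_i\|_\kappa\leq Ce^{(1+2a)n}=o(M)$.

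The function $\hat f_i$ is holomorphic on $\operatorname{Re}s>-an^2/\varrho^2$. For fixed $n$, it decays there faster than any power of $|s|$. It is real on the real axis, and $\hat f_i(0)=1$. Lemma 3 gives $g*q_i=f_i\mathbf e_i$. Since $g$ and $f_i$ are real, we may replace $q_i$ by its real part.

*Mean of $f_i$.* Sums and products over $j$ are now restricted to $|k_j|>\mu$. Since the full series $\sum|k_j|^{-1}$ converges, we have $\sum_j|k_j|^{-m}=o(n^{1-m})$ for $m\geq1$. Therefore
$$
\tau_i:=-\hat f_i'(0)=\frac{\varrho^2\Phi'(a)}n+\sum_jk_j^{-2}=\frac{\varrho^2\Phi'(a)+o(1)}n.
$$
By (21), $0<\tau_i\leq\varrho^2/(\pi n)$ for large $n$, which is the stated bound.

*Concentration of $f_i$.* We argue as in the local central limit theorem. Put $\varphi_n(x)=n^{-3/2}f_i(\tau_i+n^{-3/2}x)$. With $s=n^{3/2}\zeta$ and $w=\varrho^2\zeta/\sqrt n$, its two-sided Laplace transform is
$$
\hat\varphi_n(\zeta)=\exp\Big(-n\big[\Phi(a+w)-\Phi(a)-\Phi'(a)w\big]\Big)\prod_j\Big(1-\frac s{k_j^2}\Big)e^{s/k_j^2}. \tag{24}
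$$
For fixed $\zeta$, the product tends to $1$, because $|s|^2\sum_j|k_j|^{-4}=o(1)|\zeta|^2$. So $\hat\varphi_n(\zeta)\to\exp(-\varrho^4\Phi''(a)\zeta^2/2)$. This limit is the transform of a centered Gaussian density $\varphi$.

We next dominate (24) on the lines $\operatorname{Re}\zeta=\pm2$. Write $w=x+\mathrm i\omega$, so that $nx^2=4\varrho^4$. The boundedness of $\Phi'$ and $\Phi''$, together with (22), gives
$$
\operatorname{Re}\big[\Phi(a+w)-\Phi(a)-\Phi'(a)w\big]\geq c_a\mathfrak m(\omega)-C|x|\big(|x|+\min(|\omega|,1)\big)\geq\frac{c_a}2\mathfrak m(\omega)-\frac Cn.
$$
The product in (24) is estimated in two ranges, with $o(1)$ terms that are uniform in $\omega$.

- If $|\omega|\leq1$, the inequality $|(1-\lambda)e^\lambda|\leq e^{|\lambda|^2/2}$ bounds it by $\exp(o(1)(1+n\omega^2))$.
- If $|\omega|\geq1$, we use that $\sum_jk_j^{-2}$ is real. The product is at most
$$
\exp\Big(2\sqrt{|s|}\sum_j|k_j|^{-1}+2n^{3/2}\sum_j|k_j|^{-2}\Big)=\exp\big(o(1)\,n\sqrt{|\omega|}\big).
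$$

For large $n$, it follows that
$$
|\hat\varphi_n(\zeta)|\leq Ce^{-c_an\,\mathfrak m(\omega)/4}\leq Ce^{-c_a\mathfrak m(\varrho^2\operatorname{Im}\zeta)/4}.
$$
By dominated convergence and Plancherel's theorem on both lines, $e^{2|x|}(\varphi_n-\varphi)\to0$ in $L^2(\mathbb R)$. Hence $e^{|x|}(\varphi_n-\varphi)\to0$ in $L^1(\mathbb R)$. Rescaling gives the last two assertions of (23). $\square$

### C. End of proof of Theorem 1

*Step 1: an ideal kernel.* Put $D_i=D+\tau_i$, $\bar H_i(t)=\int_0^t\bar h_i$, and $h_i^+(t)=\bar h_i(D_i+t)$ for $t\geq0$. Define
$$
W_i=\big(\delta_0\mathbf e_i,\ -\bar H_i(D_i)\delta_0-h_i^+\big),\qquad q^*=\sum_iq_i*W_i.
$$
The norms $\|W_i\|_\kappa$ are bounded independently of $M$. Thus $\|q^*\|_\kappa=o(M)$. With $q^*$ in place of $q$, the error kernel (13) becomes
$$
\mathcal E_i^*=\Big((\delta_{D_i}-\delta_0)\mathbf e_i,\ \ \bar h_i1_{[0,D_i]}-\bar H_i(D_i)\delta_{D_i}\Big)+\delta_D*(f_i-\delta_{\tau_i})*W_i. \tag{25}
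$$
In particular, $\int\mathcal E_i^*=0$.

*Step 2: gains for bounded signals.* We rewrite (25) as
$$
\mathcal E_i^*=\Big((\delta_D*f_i-\delta_0)\mathbf e_i,\ \ \bar h_i1_{[0,D_i]}-\bar H_i(D_i)\,\delta_D*f_i-\delta_D*(f_i-\delta_{\tau_i})*h_i^+\Big).
$$
By (23), $f_i$ and $\delta_{\tau_i}$ are bounded approximate identities for $\|\cdot\|_\kappa$. Moreover, $h_i^+$ converges in this norm as $M\to\infty$. Hence $\|(f_i-\delta_{\tau_i})*h_i^+\|_\kappa\to0$.

Since $T_i-D_i\geq\epsilon\rho_i^2/(2\pi\log M)$, Markov's inequality and (23) give $\|f_i1_{(T_i-D,\infty)}\|_\kappa\to0$. Finally, $\int|f_i|\to1$ and $\int_0^{D_i}\|\bar h_i\|+\|\bar H_i(D_i)\|\to\gamma_i$. Therefore, uniformly in $t$ and in the signals,
$$
|\mathcal E_i^**(\tilde r,\tilde d)|(t)\leq2[\tilde r_i]_{t,T_i}+\gamma_i[\tilde d]_{t,T_i}+o(1)\big([\tilde r]_t+[\tilde d]_t\big). \tag{26}
$$

*Step 3: gains for Lipschitz signals.* Suppose that $(\tilde r,\tilde d)$ is locally Lipschitz and vanishes at $0$. Then $\mathcal E_i^**(\tilde r,\tilde d)$ is the convolution of $(\dot r,\dot d)$ with the primitive of $\mathcal E_i^*$.

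The primitive of the first term of (25) is $(-\mathbf e_i,\bar H_i)1_{[0,D_i)}$. The primitive of $f_i-\delta_{\tau_i}$ is
$$
t\mapsto\int f_i(\sigma)\big(1_{t\geq\sigma}-1_{t\geq\tau_i}\big)\,d\sigma,
$$
and its norm $\|\cdot\|_\kappa$ is at most $e^{\kappa\tau_i}\|(t-\tau_i)f_i\|_\kappa$.

We have $\bar H_i=H_i$ on $[0,D]$ and $\|\bar H_i-H_i\|=O(\tau_i)$ on $[D,D_i]$. Hence $\int_0^{D_i}\|\bar H_i\|\leq\Theta_i(T_i)+O(\tau_i^2)$, and
$$
|\mathcal E_i^**(\tilde r,\tilde d)|(t)\leq T_i[\dot r_i]_{t,T_i}+\Theta_i(T_i)[\dot d]_{t,T_i}+O\big((\log M)^{-3/2}\big)\big([\dot r]_t+[\dot d]_t\big). \tag{27}
$$

*Step 4: finite-dimensional realization.* The kernel $q^*$ is Bochner integrable for $e^{\kappa t}dt$, with values in the compact operators. The exponentials $e^{-\alpha t}$, $\alpha>\kappa$, span a dense subspace of $L^1(e^{\kappa t}dt)$, by injectivity of the Laplace transform. Also, $\mathcal D$ is dense in $L^2(\Omega)$. So $q^*$ is a $\|\cdot\|_\kappa$-limit of kernels of the form (10).

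The integral can be matched exactly. Indeed,
$$
\int q^*=\sum_i\Big(\int q_i\Big)\otimes\big(\mathbf e_i,-\bar H_i(\infty)\big).
$$
The vector $\bar H_i(\infty)-H_i(D)$ represents $-\mathcal C_iA_K^{-1}\iota e^{D\mathcal A}$, so it lies in the range of $e^{D\mathcal A}$. With (6), this shows that $\bar H_i(\infty)\in\mathcal D$. Consequently, if $q'$ has the form (10), so does $q'+\beta e^{-\beta t}\int(q^*-q')$.

We can thus choose $q$ of the form (10) with $\int q=\int q^*$ and $\|q-q^*\|_\kappa\leq1/M$. For this regulator, $\int\mathcal E_i=0$, so $z_e=r_e$.

The difference $\mathcal E_i-\mathcal E_i^*$ has zero integral and norm $O(1/M)$. Its primitive $-\int_t^\infty(\mathcal E_i-\mathcal E_i^*)$ also has norm $O(1/M)$. Hence (26) and (27) hold for $\mathcal E_i$. Adding the free response (11) gives (15) and (16) for large $M$.

Since $\|q\|_\kappa=o(M)$, estimates (11) and (12) give (14). The bound on $\tilde\xi$ follows from (8), (9) and (14). $\square$

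### D. Regulation from boundary measurements

The interior measurements in (8) can be replaced by an observer.

**Corollary 2.** *Let $\Sigma\subset\partial\Omega$ be nonempty and relatively open. There are finitely many moments of $\partial_\nu y$, with weights in $C_c^\infty(\Sigma)$ independent of $M$, such that the following holds for large $M$. A regulator that contains a copy of (1), and measures only $r$, $z$ and these moments, satisfies Theorem 1 with two changes:*

- *the disturbance terms in (15) and (16) become $C[\tilde d]_t$ and $C[\dot d]_t$, with $C$ independent of $M$;*
- *$I_0$ includes the initial $H^1$ deviation of the observer.*

*In the setting of [1], no additional moment is needed.*

**Proof.** By Lemma 6, applied on $\Sigma$ with $\psi=0$, we can complete $z$ to a vector of moments $\mathcal C'y$ that vanishes on no eigenfunction with eigenvalue greater than $-\beta$. In the setting of [1], $z$ already has this property.

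Choose a gain $\mathcal L$, with range in the span of these eigenfunctions, that places the corresponding poles of $\mathcal A-\mathcal L\mathcal C'$ to the left of $-\beta$. Let $y^o$ solve (1), from an initial state in $H_0^1$, with the same control and with disturbance $d^o=\mathcal L\mathcal C'(y-y^o)$. Denote its output by $z^o$. We apply (8) to $y^o$ with the reference $r^o=r-z+z^o$. Then $z-r=z^o-r^o$.

The error $w=y-y^o$ satisfies $\dot w=(\mathcal A-\mathcal L\mathcal C')w+d$, independently of the control. Its fast modes are unaffected by $\mathcal L$, and they drive a stable equation for the slow modes. By (5), the forced responses satisfy
$$
\|\tilde w(t)\|_{H^1}\leq C[\tilde d]_t,\qquad (\tilde r^o,\tilde d^o)=(\tilde r,0)+\mathcal N*\tilde d,
$$
where $\mathcal N$ is independent of $M$ and $\|\mathcal N\|_\kappa<\infty$. If $\tilde d$ is locally Lipschitz and $\tilde d(0)=0$, the derivative of $\mathcal N*\tilde d$ is $\mathcal N*\dot d$. Theorem 1 for $y^o$, with $\epsilon/2$ and $M/C$ in place of $\epsilon$ and $M$, gives the claimed forced estimates.

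The free part of $\tilde w$ is $O(e^{-\kappa t}I_0)$ in $H^1$. It adds $O((1+t^{-1/4})e^{-(\kappa+1)t}I_0)$ to $(\tilde r^o,\tilde d^o)$. Apart from the Dirac mass in (13), all kernels of Section III are bounded by $C_M(1+t^{-3/4})e^{-\kappa t}$. This contribution is therefore absorbed by the terms containing $I_0$. $\square$

## V. Optimality of the tracking gains

In this section $y_0=0$. A *causal law* is any map $(r,d)\mapsto u$ such that $u|_{[0,t]}$ depends only on $(r,d)|_{[0,t]}$. The control $u$ is $U$-valued, measurable, locally bounded, and zero for $t<0$. The law may be nonlinear and time-varying, and it may measure $d$ directly.

By (17), $G_i$ is the Laplace transform of a continuous kernel of size $O(e^{k_0^2t})$. Let $z_i^u$ be the convolution of this kernel with $u_D$. The output of (4) is $z_i=z_i^u+h_i*d$, and this formula extends the output to all locally bounded controls. We write $\|\cdot\|_\infty$ for the supremum in time.

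**Theorem 2.** *Consider the setting of Section I-B, an index $i$, and a causal law.*

*(a) Assume that $z_i(t)-r_i(t)\to0$ for all constant $(r,d)$, and that $\|z_i-r_i\|_\infty\leq\sigma_r\|r\|_\infty+\sigma_d\|d\|_\infty$ for all bounded $(r,d)$. Then $\sigma_r\geq2$ and $\sigma_d\geq\gamma_i$.*

*(b) Let $\epsilon\in(0,1)$, and let $M$ exceed a threshold that depends only on the plant and on $\epsilon$. Let $t_0\geq0$. Assume that*
$$
\|u\|_\infty\leq M\big(\|r\|_\infty+\|d\|_\infty\big),\qquad \|z_i-r_i\|_\infty\leq\sigma_r\|\dot r\|_\infty+\sigma_d\|\dot d\|_\infty
$$
*for all bounded Lipschitz $(r,d)$ that vanish on $[0,t_0]$. Then*
$$
\sigma_r\geq T_i^-:=D+(1-\epsilon)\frac{\rho_i^2}{\pi\log M},\qquad \sigma_d\geq\Theta_i(T_i^-).
$$

Started from zero, the regulator of Theorem 1 satisfies the assumptions of both parts. This yields the optimal values.

**Corollary 3.** *The infima of $\sigma_r$ and $\sigma_d$ in (a) are $2$ and $\gamma_i$. As $M\to\infty$, their infima in (b) are*
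$$
D+(1+o(1))\frac{\rho_i^2}{\pi\log M}\qquad\text{and}\qquad \Theta_i(D)+(1+o(1))\frac{\rho_i^2\,\|H_i(D)\|}{\pi\log M}.
$$
*One family of regulators (8) achieves all these values asymptotically, for all outputs at once.*

**Remark 2.** In the numerical example of [1], $L=2\pi$ and $D=1$. The best gain from $\dot r$ to the tracking error is then $1+(4\pi+o(1))/\log M$.

The proof of (b) rests on the following fact: an output of moderate size cannot respond before an additional dead time has elapsed.

**Lemma 5.** *Let $C_0>0$ and $\epsilon\in(0,1)$. There is $c_0>0$ such that the following holds for large $M$. If $\|u\|_\infty\leq C_0M$ and $|z_i^u(t)|\leq C_0e^{k_0^2t}$ for all $t\geq0$, then*
$$
|z_i^u(t)|\leq M^{-c_0}\qquad\text{for }\ t\leq D+(1-\epsilon)\frac{\rho_i^2}{\pi\log M}.
$$

**Proof.** By (21), we can choose $\varrho\in(0,\rho_i)$ and $a>0$ such that
$$
2c_0:=\Phi(a)-a\,\frac{(1-\epsilon)\rho_i^2}{\pi\varrho^2}>0.
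$$
Put $n=\log M$, $s_0=k_0^2+1$ and $Y(t)=e^{-s_0t}z_i^u(t+D)$. Then $\hat Y(s)=G_i(s+s_0)\hat u(s+s_0)$. The two assumptions and (17) give
$$
|\hat Y(s)|\leq C\min\big(1,\ e^{n-\varrho\operatorname{Re}\sqrt s}\big)\qquad(\operatorname{Re}s\geq0).
$$
The Poisson inequality for the bounded holomorphic function $\hat Y$ yields
$$
|\hat Y(s)|\leq C\exp\big(-n\operatorname{Re}\Phi(\varrho^2s/n^2)\big).
$$
We invert on the line $\operatorname{Re}s=an^2/\varrho^2$ and use (22). This gives
$$
|Y(t)|\leq Cn^2\exp\big(an^2t/\varrho^2-n\Phi(a)\big).
$$
For $t\leq(1-\epsilon)\rho_i^2/(\pi n)$, the right-hand side is at most $Cn^2e^{-2c_0n}$. Since $z_i^u=0$ on $[0,D]$, the lemma follows. $\square$

**Proof of Theorem 2.** (a) Take $r=\mathbf e_i$ and $d=0$, so that $z_i(t)\to1$. For a given $t>D$, replace $r$ by $-\mathbf e_i$ after time $t-D$. By causality, $z_i(t)$ is unchanged. Letting $t\to\infty$ gives $\sigma_r\geq2$.

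Next take $r=0$ and $d=-H_i(D)/\|H_i(D)\|$, so that $z_i(t)\to0$. For $0<\sigma<D$, replace $d(t-\sigma)$ by $h_i(\sigma)/\|h_i(\sigma)\|$, or by $0$ where $h_i(\sigma)=0$. The control on $[0,t-D]$ is unchanged, so $z_i(t)$ increases by exactly $\gamma_i$. Letting $t\to\infty$ gives $\sigma_d\geq\gamma_i$.

(b) Zero signals produce $u=0$. By causality, $u=0$ on $[0,t_0]$ for all the signals considered. We may therefore move the time origin to $t_0$.

Let $T=D+(1-\epsilon/2)\rho_i^2/(\pi\log M)$, which is at most $D+1$ for large $M$. We apply Lemma 5 with $\epsilon/2$ in place of $\epsilon$.

For the first bound, we may assume $\sigma_r\leq D+1$. Take $r(t)=\min(t,T)\mathbf e_i$ and $d=0$. Then $\|u\|_\infty\leq(D+1)M$ and $|z_i^u|\leq2(D+1)$. Lemma 5 gives
$$
\sigma_r\geq|z_i(T)-T|\geq T-M^{-c_0}\geq T_i^-.
$$

For the second bound, we may assume $\sigma_d\leq\Theta_i(D+1)$. Take $r=0$, $d(0)=0$, and
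$$
\dot d(t)=\frac{H_i(T-t)}{\|H_i(T-t)\|}\quad(t<T),\qquad \dot d(t)=0\quad(t>T).
$$
Then $(h_i*d)(T)=(H_i*\dot d)(T)=\Theta_i(T)$. The eigenvalues of $\mathcal A$ are at most $\|c\|_\infty<k_0^2$, so $|z_i^u|\leq\sigma_d+|h_i*d|\leq Ce^{k_0^2t}$. Lemma 5 gives $\sigma_d\geq\Theta_i(T)-M^{-c_0}$. For large $M$, this exceeds $\Theta_i(T_i^-)$, because $\Theta_i'(D)=\|H_i(D)\|>0$ by (6). $\square$

## VI. Conclusion

Finitely many moments of the Neumann trace, located away from the control, can be regulated at any exponential rate on a smooth bounded connected domain of any dimension. The tracking estimate needs no derivative of the disturbance. For large $M$, the best gains from $\dot r$ and $\dot d$ are those of a dead time $D+\rho_i^2/(\pi\log M)$, up to $o(1/\log M)$.

Several questions remain open. The construction assumes that $c$ and $D$ are known exactly. It gives no bound on $C_M$, on the order of the filter, or on the numbers of actuator shapes and interior measurements, all of which may grow with $M$. We have not determined the optimal disturbance gains under boundary measurements alone. Finally, point values of the Neumann trace in dimension $N\geq2$ would require a version of Lemma 6 for singular boundary data.

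## Appendix: Technical lemmas

The first lemma is a Carleman estimate with the weight of Fursikov and Imanuvilov [22]. Estimates with nonzero Dirichlet data appear in [23]. We give a proof because the dependence on $s$ is needed.

**Lemma 6.** *There exist a compact set $\Gamma_1\subset\Gamma$ and $C>0$ with the following property. Let $s\in\mathbb C$, and let $P\in H^2(\Omega)$ satisfy $(\Delta+c-s)P=0$, with boundary value $\psi$ in the complex span of the $\psi_i$. Then*
$$
\|P\|_{L^2(\Omega)}+\|\psi\|_{L^2(\partial\Omega)}\leq Ce^{C\sqrt{|s|}}\,\|\partial_\nu P\|_{L^2(\Gamma_1)}.
$$

**Proof.** Enlarge $\Omega$ by a smooth bump attached along a compact set $\Gamma_1\subset\Gamma$. On the closure of the enlarged domain, there is a smooth function $\eta^0$ that is positive inside, vanishes on the boundary, and has all its critical points inside the bump [22], [24, Lemma 2.68]. Thus $\nabla\eta^0\neq0$ on $\overline\Omega$, while $\eta^0=0$ and $\partial_\nu\eta^0<0$ on $\partial\Omega\setminus\Gamma_1$.

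Set $\varphi=e^{\lambda\eta^0}$ and $m=\lambda^2\varphi|\nabla\eta^0|^2$. The Hessian of $\varphi$ is $\varphi''=\lambda^2\varphi\,\nabla\eta^0\otimes\nabla\eta^0+\lambda\varphi\,(\eta^0)''$. We fix $\lambda$ so large that, on $\overline\Omega$,
$$
2\varphi''+mI>0,\qquad 2\varphi''(\nabla\varphi,\nabla\varphi)-m|\nabla\varphi|^2>0. \tag{28}
$$

Write $s=\sigma+\mathrm i\omega$, and let $\tau=C_1(1+\sqrt{|s|})$ with $C_1$ large. Put $w=e^{\tau\varphi}P$, $V=\tau^2|\nabla\varphi|^2-\sigma$, and
$$
L_1w=\Delta w+Vw,\qquad L_2w=-2\tau\nabla\varphi\cdot\nabla w-\tau(\Delta\varphi+m)w-\mathrm i\omega w.
$$
The equation reads $L_1w+L_2w=-(c+\tau m)w$. Hence $\operatorname{Re}\int_\Omega L_1w\,\overline{L_2w}\leq C\tau^2\|w\|^2$.

Integration by parts writes the left-hand side as $\int_\Omega\mathcal Q+\int_{\partial\Omega}\mathcal B$, with
$$
\begin{aligned}
\mathcal Q={}&\tau\big[2\varphi''(\nabla w,\nabla\bar w)+m|\nabla w|^2\big]+\tau^3\big[2\varphi''(\nabla\varphi,\nabla\varphi)-m|\nabla\varphi|^2\big]|w|^2\\
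&+\tau\sigma m|w|^2+\tau\operatorname{Re}\big(\bar w\,\nabla(\Delta\varphi+m)\cdot\nabla w\big),\\
\mathcal B={}&\tau\,\partial_\nu\varphi\,\big(|\nabla w|^2-V|w|^2\big)-2\tau\operatorname{Re}\big(\partial_\nu w\,\nabla\varphi\cdot\nabla\bar w\big)+\operatorname{Re}\big[(\mathrm i\omega-\tau\Delta\varphi-\tau m)\,\bar w\,\partial_\nu w\big].
\end{aligned}
$$
Since $|s|\leq\tau^2/C_1^2$, (28) gives $\mathcal Q\geq c_1(\tau|\nabla w|^2+\tau^3|w|^2)$ for large $C_1$, with $c_1>0$. This absorbs $C\tau^2\|w\|^2$.

On $\partial\Omega\setminus\Gamma_1$, we have $\nabla\varphi=-|\nabla\varphi|\nu$ and $w=e^\tau\psi$. Denote the tangential gradient by $\nabla_T$. For large $C_1$,
$$
\mathcal B\geq\tau|\nabla\varphi|\big(|\partial_\nu w|^2-|\nabla_Tw|^2+V|w|^2\big)-C(\tau+|s|)|w||\partial_\nu w|\geq e^{2\tau}\big(c_2\tau^3|\psi|^2-C\tau|\nabla_T\psi|^2\big),
$$
with $c_2>0$. Since $\psi$ lies in a fixed finite-dimensional space, $\|\nabla_T\psi\|_{L^2}\leq C\|\psi\|_{L^2}$. The negative term is therefore absorbed after integration.

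On $\Gamma_1$, we have $w=0$ and $\nabla_Tw=0$. Thus $\mathcal B\geq-Ce^{C\tau}|\partial_\nu P|^2$ there. Collecting these bounds and using $|w|\geq|P|$ proves the lemma. $\square$

**Lemma 7.** *Let $f\in\mathcal P$ be nonzero and real on the real axis. There is a conjugation-invariant sequence $(k_j)$, possibly finite or empty, with $\sum_j|k_j|^{-1}<\infty$, such that*
$$
|f(k)|\geq e^{-\ell(f)\operatorname{Re}k-o(|k|)}\prod_j\Big|1-\frac{k^2}{k_j^2}\Big|
$$
*uniformly as $k\to\infty$ in the sector $|\arg(k-k_0)|\leq\pi/3$.*

**Proof.** Put $\zeta=k-k_0$. For suitable $C$ and $m$, the function $f_1=C^{-1}k^{-m}e^{\ell(f)k}f$ has modulus at most $1$ on $\operatorname{Re}\zeta>0$. Let $\zeta_j$ be its zeros in this half-plane. The canonical factorization [25, Chapter II] gives
$$
-\log|f_1|=b\operatorname{Re}\zeta+\int_{\mathbb R}\frac{\operatorname{Re}\zeta}{|\zeta-\mathrm it|^2}\,d\sigma(t)+\frac12\sum_j\log\Big(1+\frac{4\operatorname{Re}\zeta\operatorname{Re}\zeta_j}{|\zeta-\zeta_j|^2}\Big).
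$$
Here $b\geq0$, the measure $\sigma$ is nonnegative with $\int(1+t^2)^{-1}d\sigma<\infty$, and $\sum_j\operatorname{Re}\zeta_j/(1+|\zeta_j|^2)<\infty$. The definition of $\ell(f)$ forces $b=0$.

In the sector $|\arg\zeta|\leq\pi/3$, we have $|\zeta-\mathrm it|^2\geq(|\zeta|^2+t^2)/C$. Likewise, $|\zeta-\zeta_j|^2\geq(|\zeta|^2+|\zeta_j|^2)/C$ when $|\arg\zeta_j|>3\pi/8$. By dominated convergence, the integral and the sum over these zeros are $o(|\zeta|)$.

For the other zeros, set $k_j=k_0+\zeta_j$. They have no finite accumulation point and satisfy $\operatorname{Re}\zeta_j\geq|\zeta_j|\cos(3\pi/8)$. Hence $\sum_j|k_j|^{-1}<\infty$. Their factors in $|f_1|$ satisfy
$$
\Big|\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j}\Big|\geq\frac{|k-k_j|}{|k|+|k_j|}\geq\frac{|1-k^2/k_j^2|}{(1+|k|/|k_j|)^2}.
$$
Finally, $\sum_j\log(1+|k|/|k_j|)=o(|k|)$, again by dominated convergence. $\square$
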